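# Formula-Based Supervisory Control: With Auxiliary Events, Formulas Express Exactly the Elementary Operators on Regular Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a recursive synthesis algorithm can be replaced by a closed formula. A formula is a fixed expression in Boolean operations, concatenation, Kleene closure, quotients, natural projections and their inverses, with regular constants. Over at least three events, formulas with one auxiliary event are shown to express exactly the operators on regular languages that are computable in elementary time. The correspondence preserves complexity. When formulas are evaluated by the usual automaton constructions with one early-stopping rule, polynomial cost corresponds to polynomial time, and likewise at each exponential level. In particular, for regular plants and specifications, the supremal controllable sublanguage has a formula of polynomial cost even if the specification is not prefix-closed. The operators that have a formula valid for all languages are also characterized. Finally, the auxiliary event is necessary. With at least two controllable and two uncontrollable events, no formula over the plant's own events detects whether a nonblocking solution exists, even for a fixed four-state plant.

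## 1. INTRODUCTION

The supremal controllable sublanguage of Wonham and Ramadge (1987) describes the most permissive behavior that a supervisor can enforce on a discrete event system. It and its variants are calculated in two ways. A recursive method removes behavior until a fixed point is reached. A formula-based method applies a fixed number of language operations, independently of the size of the plant.

Brandt et al. (1990) gave formulas for supremal controllable and normal sublanguages of prefix-closed specifications. Sun, Lin and Chen (2012) carried both methods over to bisimilarity enforcing control of nondeterministic plants with deterministic specifications. Their supremal sub-specification may block. When nonblocking is required, iteration is the standard tool. Moor et al. (2012) iterate operators on prefix-closed languages, and Cai, Zhang and Wonham (2016) iterate a language operator for relative observability. Ziller and Cury (1994) present a formula for non-prefix-closed specifications. Their expression is not examined here. Theorem 3 below limits the form that any such expression can take.

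The closest work in language theory is by Zetzsche, Kuske and Lohrey (2017). They showed that Boolean operations and rational transductions generate, from any *nonregular* language, the whole arithmetical hierarchy relative to it. We borrow their idea of using strings as names of Nerode classes. Their theorem does not address regular inputs, where the question is which operators a single expression can compute, and at what cost.

This paper makes three contributions. The first two assume at least three events.

First, an operator on regular languages has a formula with auxiliary events if and only if it is computable in elementary time, and one auxiliary event always suffices. Under the evaluation rule of Definition 3, polynomial cost captures exactly polynomial time, and the same holds at each exponential level (Theorem 1). Thus the Wonham–Ramadge iteration can be replaced by a loop-free calculation of polynomial cost.

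Second, an operator has a formula valid for *all* languages if and only if it is arithmetical and is elementary on regular inputs (Theorem 2).

Third, with at least two controllable and two uncontrollable events, the supremal controllable sublanguage has no formula without auxiliary events (Theorem 3). For regular inputs the number of auxiliary events it needs is therefore exactly one. The same is true of the nonblocking version of the sub-specification problem of Sun et al.

Section 2 fixes the definitions and the problems. Sections 3 and 4 treat regular and arbitrary inputs, respectively. Section 5 proves that the auxiliary event is necessary, and Section 6 concludes.

## 2. Preliminary and Problem Formulation

### 2.1 Preliminary Results

The finite event set $\Sigma$ is the disjoint union of the controllable events $\Sigma_c$ and the uncontrollable events $\Sigma_{uc}$. We assume $|\Sigma|\ge3$. A smaller set can be padded with unused events, which then count as auxiliary. The prefix closure of $A$ is $\overline A$, and the two quotients are

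$$A/B=\{s\mid(\exists t\in B)\ st\in A\},\qquad B\backslash A=\{s\mid(\exists t\in B)\ ts\in A\}.$$

A *mask* on an event set $\Delta$ is a morphism sending each event to an event or to $\epsilon$. The projection $P_\Theta$ is the mask that keeps the events in $\Theta$ and erases the others.

**Definition 1.** Let $L$ be prefix-closed. A language $M\subseteq L$ is *controllable* if $\overline M\Sigma_{uc}\cap L\subseteq\overline M$. For $K\subseteq L$, the union of the controllable sublanguages of $K$ is denoted by $K^\uparrow$.

Given deterministic finite automata (DFAs) for $K$ and $L$, a DFA for $K^\uparrow$ is computable in polynomial time (Wonham and Ramadge, 1987; Cassandras and Lafortune, 2008).

**Definition 2.** Let $\Delta\supseteq\Sigma$ be finite. A *formula over $\Delta$* is a finite expression built from variables and regular constants over $\Delta$. Its operations are $\cup$, $\cap$, $-$, concatenation, Kleene closure, both quotients, and $P_\Theta$ and $P_\Theta^{-1}$ for $\Theta\subseteq\Delta$. The variables range over languages over $\Sigma$. The events of $\Delta-\Sigma$ are *auxiliary*. A *masked formula* may also use images and inverse images under arbitrary masks.

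Prefix closure and parallel composition are expressible by these operations.

**Definition 3.** On regular inputs, a formula or masked formula is *evaluated* from the inside out. Each value is stored as its minimal trim DFA.

1. Boolean operations use the product. A right quotient changes the marked states after a search of the product. An inverse mask relabels transitions and adds self-loops.
2. Concatenation, Kleene closure, left quotient and mask image use the usual nondeterministic automaton, followed by the accessible subset construction.
3. A subformula $\mu(A)\Theta^*$, where $\mu$ maps into $\Theta^*$, is evaluated in one step. The subset construction for $\mu(A)$ is not continued from a marked subset, since every continuation over $\Theta$ is accepted there.

The *cost* is the total number of states of all the automata used, counted before minimization.

The evaluation time is polynomial in the cost and the input size. Put $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. A time or cost is of *level $j$* if it is at most $\exp_j$ of a polynomial in the input size.

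An *operator on regular languages* maps $r$-tuples of regular languages over $\Sigma$, for a fixed $r$, to regular languages over $\Sigma$. An algorithm for it maps DFAs to a DFA. The operator is *elementary* if it has an algorithm whose time is of some level $j$.

### 2.2 A Motivating Example

For a nondeterministic plant $G$, Sun et al. define a subset automaton $F_{syn}(G)$. A subset enables an event if all its members do, and it is marked if all its members are. By their Theorem 1 and Proposition 1, a deterministic $R'$ admits a bisimilarity enforcing supervisor if and only if $L(R')$ is controllable with respect to $L(G)$ and

$$L(R')\subseteq L(F_{syn}(G)),\qquad L_m(R')\subseteq L_m(F_{syn}(G)).$$

For a deterministic specification $R$, put $J=L(R)\cap L(F_{syn}(G))$. Their supremal sub-specification generates

$$J-[(L(G)-J)/\Sigma_{uc}^*]\Sigma^*.\tag{1}$$

Consider a robot that accepts a job ($c$), receives an uncontrollable request ($w$), and enters one of two paths nondeterministically ($g$). It returns to its initial state, the only marked one, by $o$ on the first path and by $f$ on the second. Let $R$ be the trim DFA of $(cwg(o+f))^*$. Then (1) gives $\overline{\{cwg\}}$, so the supervised robot deadlocks in the workspace.

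Suppose we also require $R'$ to be nonblocking, that is, $L(R')=\overline{L_m(R')}$. By the criterion above, such an $R'$ is achievable and simulated by $R$ exactly when $L_m(R')$ is a controllable sublanguage of $K$ with respect to $L$, where

$$K=L_m(R)\cap L_m(F_{syn}(G)),\qquad L=L(G).\tag{2}$$

Hence the *supremal nonblocking sub-specification* exists exactly when $K^\uparrow\ne\emptyset$, and it is then the trim DFA of $K^\uparrow$. One would like a counterpart of (1) for it.

### 2.3 Problem Formulation

**Problem 1:** Which operators on regular languages have a formula?

**Problem 2:** How does the cost of a formula compare with the time of an algorithm?

**Problem 3:** Which operators have a formula that is valid for all languages?

**Problem 4:** How many auxiliary events does a formula for $K^\uparrow$ need?

## 3. Formulas for Operators on Regular Languages

This section solves Problems 1 and 2. We first show that masks and additional auxiliary events may be used freely. The proof uses the decomposition of transductions due to Nivat (1968).

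**Proposition 1.** *For every masked formula $f$ there is a formula over $\Sigma\cup\{\#\}$ whose value on every input is $f\cap\Sigma^*$. On regular inputs its cost is polynomial in that of $f$.*

**Proof.** Write $\Delta=\{\delta_1,\dots,\delta_d\}$, where $a=\delta_1$, $b=\delta_2$ and $c=\delta_3$ lie in $\Sigma$. Define the prefix codes $e(\delta_i)=a^ib$ and $e'(\delta_i)=c^i\#$. We represent each value $A$ by $e(A)$. Boolean operations, concatenation and Kleene closure commute with $e$. So do quotients, after intersection with $e(\Delta^*)$.

Let $\chi$ be a morphism into $(\Sigma\cup\{\#\})^*$, and put $\varphi=P_\Theta\chi$ and $\psi=P_{\Theta'}\chi$. Then

$$\psi(\varphi^{-1}(B))=P_{\Theta'}\big(P_\Theta^{-1}(B)\cap\operatorname{im}\chi\big).\tag{3}$$

We apply (3) with the event sets $\{a,b\}$ and $\{c,\#\}$.

- The choice $\chi(\delta)=e(\delta)e'(\mu(\delta))$ turns $e(A)$ into $e'(\mu(A))$.
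- The choice $\chi(\delta)=e(\mu(\delta))e'(\delta)$ turns $e(A)$ into $e'(\mu^{-1}(A))$.
- The choice $\chi(\delta)=e'(\delta)e(\delta)$ turns $e'(A)$ into $e(A)$.

For rule 3 of Definition 3 we use $e'(\mu(A)\Theta^*)=e'(\mu(A))\{c,\#\}^*\cap e'(\Theta^*)$. The same rule applies to the right side.

To encode the inputs, define four morphisms on $\Sigma^*$. Let $\psi_0$ be the identity. Let $\psi_1(a)=\#$, and $\psi_1(\delta)=\delta\#$ for $\delta\ne a$. Let $\psi_2(\delta_i)=a^i\#$ and $\psi_3=e$. Consecutive ones are projections of a common morphism, namely of

$$\delta_i\mapsto\delta_i\#,\qquad\delta_i\mapsto a^i\psi_1(\delta_i),\qquad\delta_i\mapsto a^ib\#.$$

All four are injective prefix codings. Hence three uses of (3) encode an input, and three more decode the result.

It remains to bound the subset constructions. In a concatenation, closure or left quotient, marked states are reached only at the ends of code words. The subset reached by $e(w)v$, with $v$ an incomplete code word, is therefore determined by $v$ and the original subset reached by $w$.

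Consider next the projection in (3). In every case the nonempty images of events under $\psi$ form a prefix code. Write a nonempty prefix of the result as $v_0v_1$, where $v_0$ is a product of code words and $v_1$ is a nonempty prefix of a code word. The subset reached is determined by $v_1$ and

$$S(v_0)=\{\text{state reached by }\chi(x)\mid\psi(x)=v_0\}.$$

If $\psi$ is injective, this set has at most one element. Otherwise $\psi=e'\mu$ and $v_0=e'(w)$ for some $w$. The residual of $\chi(A)$ after $\chi(x)$ is then the $\chi$-image of the residual of $A$ after $x$. Thus $S(v_0)$ is determined by the subset that $w$ reaches in the original construction for $\mu(A)$. If that construction stops at $w$ under rule 3, the new one stops at $e'(w)$. The cost bound follows. ∎

We now construct masked formulas, always taking $\Delta$ large enough.

**Definition 4.** A language depending on the input $\mathbf K=(K_1,\dots,K_r)$ is *obtainable* if one masked formula gives it on all inputs and has polynomial cost on regular inputs. It is *small* if on regular inputs it has polynomially many prefixes.

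The following operations preserve obtainability:

- **(O1)** Boolean operations, right quotients and inverse masks;
- **(O2)** concatenations and mask images of small languages;
- **(O3)** $A\mapsto\mu(A)\Theta^*$, if $\mu$ maps into $\Theta^*$ and $\Theta^*-\mu(A)\Theta^*$ is small.

Indeed, in (O2) every nonempty subset is reached by a prefix of the result, which is small. In (O3) only subsets reached by strings of the small complement are expanded.

Put $K_0=\{\epsilon\}$. Write $s\equiv t$ if $sw\in K_l\Leftrightarrow tw\in K_l$ for all $w$ and all $0\le l\le r$. Order $\Sigma^*$ by length and then lexicographically. Let $Q$ consist of the least string of each class of $\equiv$.

Since $s<t$ implies $sw<tw$, the set $Q$ is prefix-closed. It is finite exactly when all $K_l$ are regular. In that case $n=|Q|$ is at least 2 and is polynomial in the input size, so $Q$ is small.

Take disjoint copies $\Sigma_0,\Sigma_1,\dots$ of $\Sigma$, and write $s^{(i)}$ for the copy of $s$ over $\Sigma_i$. Encode a tuple $q\in Q^k$ by $[q]=q_1^{(1)}\cdots q_k^{(k)}$. A relation $T\subseteq Q^k$ is called obtainable if the language $[T]$ is.

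**Proposition 2.** *The language $Q$ is obtainable. So are the relations $x=y$, $x<y$, $x\in K_l$ and $x\sigma\equiv y$ on $Q$, for $\sigma\in\Sigma$. Every relation that is first-order definable from obtainable relations is obtainable.*

**Proof.** Let the mask $\pi_i$ send $\sigma^{(i)}$ to $\sigma$ and erase all other events. Let $\pi_{i0}$ do the same for the two copies $\Sigma_i$ and $\Sigma_0$. With $\triangle$ denoting symmetric difference, put

$$E_{ij}=(\Delta-\Sigma_0)^*-\Big[\bigcup_{l=0}^r\pi_{i0}^{-1}(K_l)\,\triangle\,\pi_{j0}^{-1}(K_l)\Big]\Big/\Sigma_0^*.\tag{4}$$

The quotient searches for a suffix that distinguishes $\pi_i(y)$ from $\pi_j(y)$. So $E_{ij}$ consists of the strings $y$ without events of $\Sigma_0$ for which $\pi_i(y)\equiv\pi_j(y)$. It is obtainable by (O1).

For each pair $s<t$, interleave $s^{(i)}$ and $t^{(j)}$ event by event, and append the remainder of the longer string. These strings form a regular constant $O_{ij}$. Then

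$$Q=\Sigma^*-\pi_2(E_{12}\cap O_{12})\Sigma^*,$$

which is obtainable by (O3). By (O2), every $[Q^k]$ is obtainable. All its subsets are small.

The relations $x=y$, $x\in K_l$ and $x\sigma\equiv y$ are encoded by

$$[Q^2]\cap E_{12},\qquad[Q^1]\cap\pi_1^{-1}(K_l),\qquad[Q^2]\cap(E_{12}/\{\sigma^{(1)}\}).$$

For the order, take the small language $O=O_{34}\cap\pi_3^{-1}(Q)\cap\pi_4^{-1}(Q)$, and erase the copies 3 and 4 from $[Q^2]O\cap E_{13}\cap E_{24}$.

Boolean connectives are Boolean operations inside $[Q^k]$. Existential quantification of the last coordinate erases its copy. It remains to substitute variables, that is, to obtain $\{q\in Q^k\mid(q_{i_1},\dots,q_{i_m})\in T\}$ from $T$. Shift $[T]$ to the copies $k+1,\dots,k+m$ and append it to $[Q^k]$. Intersect with all $E_{i_h,k+h}$, and erase the new copies. Each of these steps falls under (O1) or (O2). ∎

An *obtainable automaton* has a fixed event set $\Theta$ and state set $Q^k$. Its initial set $I$, its marked set $M$ and its transition relations $T_\theta$ are obtainable. Since $|Q|\ge2$, any fixed finite control can be stored in extra coordinates.

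**Proposition 3.** *Let $\mathcal N$ be an obtainable automaton.*

*(a) On all inputs, $L_m(\mathcal N)$ is the value of one masked formula. On regular inputs its cost is polynomial in $n$ and the number of accessible subsets of $\mathcal N$.*

*(b) If $\Theta^*-L_m(\mathcal N)\Theta^*$ is small, then it is obtainable.*

*(c) If $J\subseteq\Theta^*$ is obtainable, then so is the set of states from which $\mathcal N$ accepts some string of $J$.*

**Proof.** Take a new event $\diamond$ and put

$$A=\{[q]\theta[q']\diamond\mid\theta\in\Theta,\ (q,q')\in T_\theta\},\qquad D=\{[q]\diamond[q]\mid q\in Q^k\}.$$

Both languages are small. They are obtained from relations of arity $2k$: insert the separators by an inverse projection and intersection with a constant, then rename the last $k$ copies. Put

$$\mathit{Run}=[I]\diamond A^*[M]\ \cap\ (D\Theta)^*D.$$

Its members are exactly the strings

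$$[q_0]\diamond[q_0]\,\theta_1\,[q_1]\diamond[q_1]\,\theta_2\cdots\theta_m\,[q_m]\diamond[q_m]$$

that describe accepting runs of $\mathcal N$.

In the first operand, each factor from $[I]\diamond$ or $A$ ends with its only $\diamond$, and the strings of $[M]$ contain no $\diamond$. A factor still being read must therefore have started just after the last $\diamond$, or at the beginning if there is none. So every subset in the constructions for this operand has bounded size. The same holds for the second operand, with the events of $\Theta$ as delimiters. Hence $\mathit{Run}$ is obtainable.

We have $L_m(\mathcal N)=P_\Theta(\mathit{Run})$. After a correctly formed prefix ending in $[q]\theta$, the residual of $\mathit{Run}$ depends only on $q$ and $\theta$. So the subset reached by $w\theta$ in this projection is determined by $\theta$ and the subset of $\mathcal N$ reached by $w$. This proves (a), and (O3) gives (b).

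For (c), take $I=Q^k$ and form $[Q^k]\cap\big((\mathit{Run}\cap P_\Theta^{-1}(J))/(\diamond\Delta^*)\big)$. ∎

We can now prove the main result. The proof indexes a computation by tuples, as in Immerman (1986) and Vardi (1982). It recognizes incorrect computations nondeterministically, as in Meyer and Stockmeyer (1972).

**Theorem 1.** *Let $|\Sigma|\ge3$, let $\Phi$ be an operator on regular languages, and let $j\ge0$. The following are equivalent:*

1. *$\Phi$ is computable in time of level $j$.*
2. *$\Phi$ has a masked formula with cost of level $j$.*
3. *$\Phi$ has a formula over $\Sigma\cup\{\#\}$ with cost of level $j$.*

*Consequently, $\Phi$ has a formula with auxiliary events if and only if it is elementary, and one auxiliary event then suffices.*

**Proof.** Proposition 1 shows that statement 2 implies statement 3. Evaluation shows that 3 implies 1. Each operation increases sizes at most exponentially, so every formula has cost of some level. It remains to show that 1 implies 2. We use induction on $j$, for all arities simultaneously.

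*The case $j=0$.* Identify $Q$ with $\{0,\dots,n-1\}$ by its order, and $Q^k$ with $\{0,\dots,n^k-1\}$ in base $n$. Order and successor on tuples are first-order definable. The relations $x\sigma\equiv y$ and $x\in K_l$ describe DFAs for the inputs, with initial state 0.

Since $\Phi$ is computable in polynomial time, there are a deterministic one-tape Turing machine and constants $m\ge1$ and $k\ge2m$ with the following properties.

- Initially, cell $xn+y$ holds the truth values of the above relations at $(x,y)$, for $x,y<n$. The other cells are blank.
- The machine uses fewer than $N=n^k$ steps and cells. Here $n\ge2$ absorbs constant factors.
- On halting, the tape describes a DFA for $\Phi(\mathbf K)$ with states below $n^m$. Cell $pn^m+p'$ records whether $p$ is initial, whether $p$ is marked, and which events lead from $p$ to $p'$.

Repeat the halting configuration, and let $\tau\in\Theta^{N^2}$ list the first $N$ configurations as rows of $N$ cells. The event set $\Theta$ depends only on the machine. The symbols of the first row are first-order definable from their positions. Each later symbol is a fixed function of at most three neighboring symbols in the preceding row.

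Define an automaton $\mathcal N$ as follows. Its initial state selects a position $h<N^2$. It counts positions and stores the symbols on which position $h$ depends. It accepts on reading a symbol at position $h$ that violates the applicable rule. A separate branch accepts all strings of length $N^2+1$. A state consists of two counters and a finite control, so $\mathcal N$ is obtainable by Proposition 2.

No prefix of $\tau$ is accepted. Every other string has an accepted prefix, ending at its first deviation from $\tau$. Hence

$$\Theta^*-L_m(\mathcal N)\Theta^*=\overline{\{\tau\}}.$$

This language is small, so it is obtainable by Proposition 3(b).

For $\theta\in\Theta$, take the countdown automaton whose state $h$ accepts $\Theta^h\theta$. Apply Proposition 3(c) to it with $J=\overline{\{\tau\}}$. This shows that the relation "$\tau$ has $\theta$ at position $h$" is obtainable, with positions counted from 0. The output DFA is first-order definable from the last row of $\tau$, so it is an obtainable automaton. Being deterministic, it has polynomially many accessible subsets. Proposition 3(a) gives the required formula.

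*The case $j\ge1$.* Choose $k$ so that the algorithm halts within $\exp_j(n^k)$ steps on the canonical minimal DFAs of $\mathbf K$. For a fixed $a\in\Sigma$, the language $H=\Sigma^*a\Sigma^{n^k-1}$ is accepted by an obtainable automaton. By Proposition 3(a), it has a masked formula in $\mathbf K$ with cost of level 1. Its minimal DFA has $2^{n^k}$ states.

For any regular $H'$, let $\|H'\|$ be the number of states of its minimal DFA. Define $\Phi'(\mathbf K,H')$ to be $\Phi(\mathbf K)$ if the above computation halts within $\exp_{j-1}(\|H'\|)$ steps, and $\emptyset$ otherwise. This operator is computable in time of level $j-1$. By induction it has a masked formula with cost of level $j-1$. Substituting the formula for $H$ gives a formula for $\Phi'(\mathbf K,H)=\Phi(\mathbf K)$ with cost of level $j$. ∎

**Corollary 1.** *Let $|\Sigma|\ge3$. One formula over $\Sigma\cup\{\#\}$ gives $K^\uparrow$ for all regular $K\subseteq L=\overline L$, at a cost polynomial in the sizes of DFAs for $K$ and $L$. With the inputs (2), it gives the marked language of the supremal nonblocking sub-specification whenever that exists.*

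**Remark 1.** Theorem 1 uses neither monotonicity nor a fixed-point description. It applies equally to the supremal controllable and normal sublanguage (Cho and Marcus, 1989), and to any other synthesis operator with an elementary algorithm. The polynomials in the proof have high degree, and no practical speedup is claimed. In (2), the DFAs may be exponentially larger than $G$.

If no cost bound is required, a short explicit formula is available.

**Example 1.** Let $K$ and $L$ be regular, and form (4) for the input $(K,L)$. Let $\mu$ send $\sigma^{(1)}$ to $\sigma$ and fix all other events. Put

$$W=(\Sigma^*\diamond)^*\,\Sigma_1^*\Sigma^*\diamond\,(\Sigma^*\diamond)^*\,\Sigma_2^*,$$

$$V=\Big(\mu\big(W\cap(E_{12}/\Sigma_{uc}^{(1)})\big)\cap\pi_2^{-1}(L)\Big)-\mu(W\cap E_{12}).$$

We claim that

$$K^\uparrow=\Sigma^*\cap\Big(\big[(K\diamond)^*-(V/\Sigma_2^*)\big]/(\diamond\Delta^*)\Big).\tag{5}$$

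A string of $W$ is a list in which a prefix of one entry is selected, followed by a test string. So the square bracket contains the lists of those finite sets $F\subseteq K$ with the following property. Whenever $v\in\overline F$, $\sigma\in\Sigma_{uc}$ and $v\sigma\in L$, the string $v\sigma$ is equivalent to a member of $\overline F$. The right side of (5) is the union of these sets.

Given such an $F$, let $Y$ consist of the strings all of whose prefixes are equivalent to members of $\overline F$. If $s\in Y$, $s\equiv v$ and $vw\in F$, then $sw\in Y\cap K$. Hence $\overline{Y\cap K}=Y$. The property of $F$ now makes $Y\cap K$ controllable, so $F\subseteq K^\uparrow$.

Conversely, let $s\in K^\uparrow$. For each of the finitely many classes meeting $\overline{K^\uparrow}$, choose a string of $K^\uparrow$ with a prefix in that class. These strings, together with $s$, form a set $F$ with the property. This proves (5).

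## 4. Formulas for Operators on Arbitrary Languages

The formulas of Brandt et al. do not require regular inputs, which leads to Problem 3. Write $\Sigma=\{\delta_1,\dots,\delta_m\}$. Number the strings bijectively by $\nu(\epsilon)=0$ and $\nu(\delta_iw)=m\nu(w)+i$.

**Definition 5.** An operator $\Phi$ on arbitrary languages is *arithmetical* if one first-order formula defines $\nu(\Phi(\mathbf K))$ in $(\mathbb N,+,\times,\nu(K_1),\dots,\nu(K_r))$ for every $\mathbf K$.

**Theorem 2.** *Let $|\Sigma|\ge3$. An operator $\Phi$ has a formula with auxiliary events that is valid for all languages if and only if it is arithmetical and restricts to an elementary operator on regular languages. One auxiliary event then suffices.*

**Proof.** For necessity, each operation of Definition 2 is defined by quantification over strings or finite sequences of strings. So every formula is arithmetical. The second condition follows from Theorem 1.

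For sufficiency, Theorem 1 gives a formula $f_{reg}$ that is correct on regular inputs. Suppose now that some input is nonregular. Then $(Q,<)$ is isomorphic to $(\mathbb N,<)$, and we identify the two.

By Proposition 3(c), the set of vertices that can reach an obtainable set in an obtainable graph is obtainable. We have $x+y=z$ exactly when the steps $(x,y,z)\to(x+1,y-1,z)$ lead to $(z,0,z)$. We have $xy=z$ exactly when the steps $(x,y,z)\to(x,y-1,z-x)$ lead to $(x,0,0)$ within $\mathbb N^3$. So there are obtainable relations that equal addition and multiplication on all nonregular inputs.

Consider the automaton on $\mathbb N$ with marked state 0 and a $\delta_i$-transition from $mx+i$ to $x$ for all $x$ and $i$. Its state $\nu(w)$ accepts exactly $w$. Proposition 3(c) with $J=K_l$ yields $\nu(K_l)$. Proposition 2 then yields $\nu(\Phi(\mathbf K))$. Take this set as the initial set. Proposition 3(a) gives a masked formula $f_\infty$ equal to $\Phi(\mathbf K)$ on all nonregular inputs.

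Finally, let $\mu$ send every event to a fixed $a\in\Sigma$, and put $B=((a^*-\mu(Q))/a^*)\Sigma^*$. Since $Q$ is prefix-closed, $B=\Sigma^*$ if $Q$ is finite, and $B=\emptyset$ otherwise. Apply Proposition 1 to $(f_{reg}\cap B)\cup(f_\infty-B)$. ∎

**Remark 2.** The construction of $f_\infty$ is a uniform version of the theorem of Zetzsche et al. (2017). The new ingredient of Theorem 2 is the exact condition on regular inputs.

**Corollary 2.** *If $|\Sigma_c|\ge2$ and $\Sigma_{uc}\ne\emptyset$, then no formula gives $K^\uparrow$ for all languages, however many auxiliary events it uses.*

**Proof.** Take distinct $c,d\in\Sigma_c$ and $u\in\Sigma_{uc}$, and let $L=\overline{(c^*du)^*}$. For a tree $T\subseteq\mathbb N^*$, put

$$K_T=\{c^{n_1}du\,c^{n_2}du\cdots c^{n_k}d\mid(n_1,\dots,n_k)\in T,\ k\ge1\}.$$

Every string of a controllable sublanguage of $K_T$ has a proper extension in that sublanguage, because $u$ cannot be disabled. Conversely, the strings along an infinite branch form a controllable sublanguage. So $K_T^\uparrow\ne\emptyset$ if and only if $T$ has an infinite branch. This property is $\Sigma^1_1$-complete and is not arithmetical (Rogers, 1967). ∎

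## 5. Necessity of the Auxiliary Event

This section solves Problem 4. Throughout it, $|\Sigma_c|\ge2$ and $|\Sigma_{uc}|\ge2$. We repeatedly fix part of the specification so that a given formula simplifies while the control problem reproduces itself. This follows the spirit of the restriction method for circuits (Furst, Saxe and Sipser, 1984), but our restrictions must preserve regularity.

Put $U=\Sigma_{uc}^2$, $C=\Sigma_c^2$ and $\Gamma=UC$. Members of $\Gamma$ are *blocks*, and members of $\Gamma^*$ are *nodes* of a tree. For a node $x$ and $u\in U$, the set of children $xuC$ is a *row* of $x$.

Let $G_0$ be the four-state deterministic plant with $L_m(G_0)=\Gamma^*$ and $L(G_0)=\overline{\Gamma^*}$. For $X\subseteq\Gamma^*$, put $K_X=\Gamma^*-X\Sigma^*$. Let $\mathit{Bad}(X)$ be the least set of nodes that contains $X$ and contains a node whenever it contains one of that node's rows.

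**Proposition 4.** *For the plant $G_0$, we have $K_X^\uparrow\ne\emptyset$ if and only if $\epsilon\notin\mathit{Bad}(X)$.*

**Proof.** Let $M\subseteq K_X$ be nonempty and controllable. Then $\overline M$ misses $X$. If a node $x$ lies in $\overline M$, then $xu\in\overline M$ for every $u\in U$. Since $M\subseteq\Gamma^*$, every row of $x$ meets $\overline M$. Hence $\mathit{Bad}(X)$ misses $\overline M$, which contains $\epsilon$.

Conversely, suppose $\epsilon\notin\mathit{Bad}(X)$, and let $M$ consist of the nodes with no prefix in $\mathit{Bad}(X)$. Then $\epsilon\in M\subseteq K_X$. Every row of a node of $M$ meets $M$, so $M$ is controllable. ∎

Choose blocks $\alpha,\beta,\lambda,\omega$ with distinct $U$-parts. Define a morphism $g$ on $\Gamma^*$ and injective maps $z_k$ by

$$g(\gamma)=\alpha\alpha\beta\gamma\beta,\qquad z_k(x)=g^k(\lambda\lambda\,g(x)\,\omega\omega),\qquad Z_k=z_k(\Gamma^*).$$

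Call a set of nonempty strings *solid* if, in any string, two occurrences of its members that share a position coincide. Each $Z_k$ is solid over $\Sigma$, for the following reasons.

- The set $\Gamma$ is solid over $\Sigma$, by its pattern of uncontrollable and controllable events.
- The set $g(\Gamma)$ is solid over $\Gamma$. Its members have equal length, contain $\alpha\alpha$ only at the start, and end in $\beta$.
- The set $Z_0$ is solid over $\Gamma$. Its members contain $\lambda\lambda$ only at the start and $\omega\omega$ only at the end.
- Substituting distinct members of a solid set for letters preserves solidity, since any overlap must align the substituted words.

**Definition 6.** Let $t,t_0,t_1$ be distinct nodes with the same length and the same last block. Let $N$ be the set of nodes that are prefixes of members of $tZ_0t$. Let $B$ be the set of nodes outside $N$ that lie in a row meeting $N$. The associated *restriction* is the map

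$$\rho(X)=X_0\cup t\,z_0(X)\,t,\qquad\text{where}\quad X_0=B\cup tZ_0t_1\cup t_1Z_0t.$$

The set $X_0$ is regular, and $\rho$ preserves regularity.

**Proposition 5.** *The set $X_0$ misses $N$. The set $tZ_0t_0\cup t_0Z_0t$ misses $X_0\cup N$. Moreover, $\epsilon\in\mathit{Bad}(\rho(X))$ if and only if $\epsilon\in\mathit{Bad}(X)$.*

**Proof.** The first claim holds because $Z_0$ is prefix-free and $t_1\ne t$. For the second, $t_0$ differs from $t$ before its last block. So the parent of a node of $tZ_0t_0\cup t_0Z_0t$ is outside $N$, and the node is outside $N\cup B$. Its initial and final segments of length $|t|$ also exclude it from $tZ_0t_1\cup t_1Z_0t$.

Call a node bad if it lies in $\mathit{Bad}(\rho(X))$. Every bad node is a prefix of a member of $\rho(X)$. Consider a row of $y\in N$ that misses $N$. Neither its members nor their descendants lie in $N\cup B$. A bad member must therefore be a prefix of a string of $t_1Z_0t\cup tZ_0t_1$.

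At most one child of $y$ outside $N$ is such a prefix. Indeed, either $y$ is a proper prefix of $t_1$, or $y=tzy'$ with a unique $z\in Z_0$ and a proper prefix $y'$ of $t_1$. In both cases the next block of $t_1$ determines the child. Thus a row of $y$ that misses $N$ is never entirely bad.

In a row that meets $N$, all members outside $N$ lie in $B$ and are bad. So the bad nodes of $N$ are generated from $t\,z_0(X)\,t$ by one rule: add $y$ if some row of $y$ meets $N$ and all its members in $N$ have been added.

Put $y_x=t\lambda\lambda g(x)$. Within $N$, an unbranched path leads from the root to $y_\epsilon$. The node $y_x$ has two children in $N$, and they lie in different rows. One leads by an unbranched path to the leaf $t\,z_0(x)\,t$. The other leads by an unbranched path to $y_x\alpha\alpha\beta$. All children of that node lie in $N$, and its child by $\gamma$ leads only to $y_{x\gamma}$. Hence $\{x\mid y_x\text{ is bad}\}$ is generated by exactly the rules that define $\mathit{Bad}(X)$. ∎

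We next describe the simplified form of a formula. For $w\in\Sigma^*$, let $w^{k,X}$ be $w$ with every occurrence of a member of $z_k(X)$ underlined. It is a string over two copies of $\Sigma$.

**Definition 7.** A map $F$ from sets of nodes to languages is *$k$-local* if there is a regular language $A$, called a *witness*, such that $F(X)=\{w\mid w^{k,X}\in A\}$ for all $X$.

We use the fact that properties of strings definable in monadic second-order logic are regular (Büchi, 1960). This logic can express that a factor belongs to a given regular language.

Fix a restriction $\rho$. An occurrence of $z_k(y)$ is *open* if $y\in tZ_0t$. It then has the form

$$z_k(t\,z_0(x)\,t)=g^k(\lambda\lambda)\ g^{k+1}(t)\ z_{k+1}(x)\ g^{k+1}(t)\ g^k(\omega\omega).$$

We call $z_{k+1}(x)$ its *center*, and the two factors $g^{k+1}(t)$ its *flanks*.

An underlined string is *admissible* if its underlined part is a union of occurrences of members of $Z_k$, and a non-open occurrence of $z_k(y)$ is underlined exactly when $y\in X_0$. Admissibility is a regular property. By solidity, the following holds.

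**(∗)** The string $w^{k,\rho(X)}$ is the admissible underlining of $w$ in which an open occurrence is underlined exactly when its center is underlined in $w^{k+1,X}$.

**Proposition 6.** *Regular constants are $k$-local. The $k$-local maps are closed under Boolean operations, concatenation and Kleene closure. Every restriction $\rho$ is 0-local, and if $F$ is $k$-local then $F\circ\rho$ is $(k+1)$-local.*

**Proof.** Constants and Boolean operations are immediate. Let $\kappa$ remove the underlining from each event that lies in no complete occurrence of a member of $Z_k$. If $A$ is a witness for $F$, then so is the regular language $\kappa^{-1}(A)$. Call witnesses of this form *normalized*.

If a factor $y$ of $w^{k,X}$ is an underlining of $v$, then $\kappa(y)=v^{k,X}$ by solidity. So $y$ lies in a normalized witness exactly when $v\in F(X)$. Concatenations and closures of normalized witnesses are therefore witnesses for the concatenations and closures of the maps.

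A string $w$ lies in $\rho(X)$ exactly when $w\in X_0$, or $w\in tZ_0t$ and its middle factor is underlined in $w^{0,X}$. Thus $\rho$ is 0-local. Finally, (∗) defines $w^{k,\rho(X)}$ from $w^{k+1,X}$ in monadic second-order logic, independently of $X$. This proves the last claim. ∎

**Proposition 7.** *Let $F$ and $F'$ be $k$-local, and let $H$ be one of $F/F'$, $F'\backslash F$, $P_\Theta(F)$ and $P_\Theta^{-1}(F)$, where $\Theta\subsetneq\Sigma$. Then $H\circ\rho$ is $(k+1)$-local for some restriction $\rho$.*

**Proof.** Let $A$ and $A'$ be normalized witnesses. Call nodes $x$ and $y$ *alike* if $g^{k+1}(x)$ and $g^{k+1}(y)$ are syntactically equivalent for both $A$ and $A'$, and the same holds for their fully underlined copies. This equivalence has finite index.

Choose distinct blocks $\gamma$ and $\gamma'$. For a quotient, any two will do. For a projection, take $\sigma\notin\Theta$ and another event $\sigma'$ with the same controllability status. Let the two blocks differ only in that one contains $\sigma\sigma'$ where the other contains $\sigma'\sigma$. Then $P_\Theta(\gamma)=P_\Theta(\gamma')$.

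For large $m$, the set $\{\gamma,\gamma'\}^m\gamma$ contains three distinct alike nodes $t,t_0,t_1$. Let $\rho$ be their restriction. The morphism $g^{k+1}$ surrounds every block by the same two strings. So, in the projection case, the images of $t,t_0,t_1$ under $g^{k+1}$ have equal projections.

To *close* an open occurrence in an admissible string, replace one of its flanks. Use an underlined $g^{k+1}(t_1)$ if the occurrence is underlined, and a plain $g^{k+1}(t_0)$ otherwise. By Proposition 5, the result is a non-open occurrence with the correct underlining. By solidity, no other occurrence appears or disappears, so the string stays admissible. Since the three nodes are alike, membership in $A$ and in $A'$ is unchanged for every factor containing that flank.

*Quotients.* We claim that $w\in F(\rho(X))/F'(\rho(X))$ if and only if there is an admissible string $yy'$ such that:

1. $y$ is an underlining of $w$;
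2. $yy'\in A$ and $y'\in A'$;
3. each open occurrence whose center lies inside $y$ is underlined exactly when that center is underlined in $w^{k+1,X}$.

If $v$ is a suffix showing that $w$ lies in the quotient, take $yy'=(wv)^{k,\rho(X)}$. Conversely, let $yy'$ be given. An open occurrence whose center is not inside $y$ has its right flank inside $y'$. Close every such occurrence at that flank. By (∗), the resulting string is $(wv)^{k,\rho(X)}$ for some $v$. Condition 2 still holds, so $wv\in F(\rho(X))$ and $v\in F'(\rho(X))$. This proves the claim.

Write $w^{k+1,X}$ and $yy'$ on two tracks, padding the first. Admissibility and conditions 1–3 define a regular language that does not depend on $X$. Erasing the second track and the padding gives a witness for $H\circ\rho$. The left quotient is treated symmetrically, with left flanks.

*Projections.* Let $J$ be the regular set of strings that have an admissible underlining in $A$. Clearly $F(\rho(X))\subseteq J$. Conversely, take a string of $J$ with such an underlining and close all its open occurrences. This gives a string of $F(\rho(X))$ with the same projection. Hence $P_\Theta(F(\rho(X)))=P_\Theta(J)$ is a regular constant.

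For an inverse projection, apply this argument to $F\cap\Theta^*$ and use $P_\Theta^{-1}(F)=P_\Theta^{-1}(P_\Theta(F\cap\Theta^*))$. ∎

**Theorem 3.** *Let $|\Sigma_c|\ge2$ and $|\Sigma_{uc}|\ge2$, and take the plant $G_0$. There is no formula $f$ over $\Sigma$ such that*

$$f(K)\ne\emptyset\iff K^\uparrow\ne\emptyset$$

*for all nonempty regular $K\subseteq L_m(G_0)$. Consequently, the least number of auxiliary events in a formula for $K^\uparrow$ on regular inputs is exactly one. The same holds for the supremal nonblocking sub-specification, as a function of the generated and marked languages of $G$, $F_{syn}(G)$ and $R$.*

**Proof.** Let $f$ be a formula over $\Sigma$, and take any restriction $\rho_0$. By Proposition 6, the map $X\mapsto K_{\rho_0(X)}$ is 0-local.

Process the subformulas of $f/\Sigma^*$ from the inside out. At each quotient, proper projection or proper inverse projection, compose with a restriction supplied by Proposition 7. Proposition 6 handles the other operations and keeps the earlier subformulas local. We obtain a composition $\bar\rho=\rho_0\circ\cdots\circ\rho_k$ for which

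$$X\longmapsto f(K_{\bar\rho(X)})/\Sigma^*$$

is $k$-local. The empty string carries no underlining, so its membership in this language does not depend on $X$. That is, whether $f(K_{\bar\rho(X)})$ is empty does not depend on $X$.

For $X=\emptyset$ and for $X=\{\epsilon\}$, the specification $K_{\bar\rho(X)}$ is regular and contains $\epsilon$. By Propositions 4 and 5, its supremal controllable sublanguage is nonempty in the first case and empty in the second. So $f$ fails on one of the two. Corollary 1 gives the matching upper bound.

For the last statement, let $R$ be the trim DFA of $K$, so that $L_m(R)=K$ and $L(R)=K/\Sigma^*$. Since $G_0$ is deterministic, $F_{syn}(G_0)$ has the same languages as $G_0$, and these are constants. A formula over $\Sigma$ for either language of the sub-specification, with value $\emptyset$ when there is none, would thus give a formula $f$ of the excluded kind. ∎

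## 6. Conclusion

Over at least three events, formulas with one auxiliary event have exactly the power of elementary algorithms on regular languages. Under Definition 3, their cost matches running time at the polynomial level and at each exponential level. Validity on all languages adds precisely the requirement of arithmetical definability. With at least two controllable and two uncontrollable events, nonblocking synthesis needs the auxiliary event, so formula (1) has no nonblocking counterpart over the plant's own events. Whether the auxiliary event is needed when there is only one controllable or only one uncontrollable event is not settled here.
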